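# Minimax-Optimal Monotonic Bounds for Sequential Policy Optimization with Inexact Off-Policy Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential trust region methods update agents one at a time and correct the shared data for the changes made so far. The joint monotonic bound of OPSPO has three terms: a trust region penalty, a sum of advantage errors, and a product of step size, state distribution error and advantage error. We show that this bound is false as stated. We then construct a surrogate whose bound consists of a product term alone. Let $H$ be the effective horizon, $\alpha^i$ the step sizes, and $\delta,\xi$ the two correction errors. The joint error is

$$O\Big(H\delta\xi\,\min\Big\{1,\;H\log\big(1+\tfrac1{H\delta}\big)\sum_i\alpha^i\Big\}\Big).$$

The surrogate calls the two correction routines at polylogarithmically many nearby policies per agent. For methods that use these routines and independent transitions, we prove a matching lower bound in every parameter, including the logarithm. The same surrogate attains the worst-case optimal single-agent bound, which has a different logarithm.

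## 1 Introduction

A trust region method guarantees improvement by bounding the gap between the return and a surrogate (Kakade & Langford, 2002; Schulman et al., 2015). In cooperative multi-agent reinforcement learning (MARL), sequential methods apply this argument to each agent in turn (Kuba et al., 2022; Wang et al., 2023). The data are collected once, so later agents learn off-policy.

OPSPO (Anonymous) corrects both the state distribution and the advantage. Its main theorem bounds the resulting gap, and its authors point out that one term of the bound is doubly robust. The other terms are not, and one of them persists even when no agent moves. We ask for the smallest bound that corrections of a given accuracy can support.

Our contributions are as follows.

1. We give a two-state counterexample to the OPSPO bound (Proposition 1).
2. We construct a surrogate whose entire error is doubly robust and vanishes with the step sizes. Its joint error stays bounded as the team grows (Theorems 1 and 2).
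3. We prove that both rates are minimax optimal for transition data (Theorem 3).

The price is that the corrections must also be computed, with the same accuracy, at a few nearby policies. Theorem 3(c) shows that the single-agent rate cannot be reached without such additional calls.

Sec. 2 fixes the setting, Sec. 3 builds the surrogate, and Sec. 4 gives the lower bounds. Sec. 5 discusses earlier work. All proofs are in Appendix A.

## 2 Background

### 2.1 MARL Problem Formulation and Notations

Consider $n$ agents with a finite state space $\mathcal S$, finite action spaces, transition kernel $P$, shared reward $r$, initial distribution $\rho$ and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. Joint policies are stationary products of individual policies.

A joint policy $\sigma$ has state transition matrix $P_\sigma$, value $V^\sigma$ and return $\mathcal J(\sigma)=\langle\rho,V^\sigma\rangle$. We write

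$$R_\sigma=(I-\gamma P_\sigma)^{-1},\qquad d^\sigma=\rho R_\sigma/H,\qquad A_V=r+\gamma PV-V,\qquad A^\sigma=A_{V^\sigma}.$$

For a state-action function $F$, let $(\sigma F)(s)=\sum_a\sigma(a|s)F(s,a)$. Measures carry the $\ell^1$ norm and functions carry the supremum norm. The *distance* between two policies is their maximal total variation distance over states.

### 2.2 Trust Region Policy Optimization

Data come from $\pi$. Agent $i$ replaces $\pi^i$ by $\bar\pi^i\ll\pi^i$, at distance $\alpha^i$. Set

$$\hat\pi^i=\bar\pi^1\times\dots\times\bar\pi^i\times\pi^{i+1}\times\dots\times\pi^n,\qquad \bar\pi=\hat\pi^n,\qquad \beta^i=\sum_{j\le i}\alpha^j.$$

The distance from $\pi$ to $\hat\pi^i$ is at most $\beta^i$. A surrogate assigns an estimated gain $\mathcal C^i$ to update $i$, and defines

$$\mathcal L^i=\mathcal J(\hat\pi^{i-1})+\mathcal C^i,\qquad \mathcal G=\mathcal J(\pi)+\sum_i\mathcal C^i.$$

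**Definition 1.** Called at $\sigma$, a *$(\delta,\xi)$-corrector* returns a density ratio $\tilde\omega^\sigma$, a value $\tilde V^\sigma$ and an advantage $\tilde A^\sigma$. With $\tilde d^\sigma=\tilde\omega^\sigma d^\pi$, they satisfy

$$\|\tilde d^\sigma-d^\sigma\|\le\delta,\qquad \|\tilde A^\sigma-A^\sigma\|\le\xi,\qquad \|A_{\tilde V^\sigma}-A^\sigma\|\le\xi.$$

These are OPSPO's error measures. Its advantage estimate is the temporal difference of its critic, so there the last two conditions coincide. The errors may be biased and may vary arbitrarily with $\sigma$.

Throughout, $0<\delta\le1$, $0<\xi\le\epsilon$, and $\epsilon\ge\max_i\|A^{\hat\pi^{i-1}}\|$ are known bounds. The letters $c,C$ denote positive absolute constants.

Our surrogate uses the data only through initial values $\langle\rho,V\rangle$ and one-step averages

$$\langle\omega d^\pi,\sigma A_V\rangle=\mathbb E_{s\sim d^\pi,\,a\sim\pi,\,s'\sim P}\Big[\omega(s)\frac{\sigma(a|s)}{\pi(a|s)}\big(r+\gamma V(s')-V(s)\big)\Big].$$

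In particular, $\mathcal J(\pi)=H\langle d^\pi,\pi r\rangle$ is available.

**Table 1:** Bounds on $|\mathcal J(\bar\pi)-\mathcal G|$ for common error levels $\delta,\xi$.

| Surrogate | Joint monotonic bound |
|---|---|
| A2PO | $4\gamma\epsilon H^2\sum_i\alpha^i\beta^i+nH\xi$ |
| OPSPO, as stated | $4\gamma\epsilon H^2\sum_i(\alpha^i)^2+H\delta\xi\beta^n+nH\xi$ |
| OPSPO, repaired | $4\gamma\epsilon H^2\sum_i(\alpha^i)^2+2H\delta\epsilon\beta^n+nH(1+\delta)\xi$ |
| Doubly robust evaluation of $\bar\pi$ (Tang et al., 2020) | $H\delta\xi$ |
| Theorem 2 | $H\delta\xi\min\{5,\ CH\log(1+\frac1{H\delta})\beta^n\}$ |

## 3 Sequential Policy Optimization with Probed Corrections

### 3.1 Sequential Trust Region Policy Optimization

OPSPO takes $\mathcal C^i=H\langle\tilde d^{\hat\pi^{i-1}},\hat\pi^i\tilde A^{\hat\pi^{i-1}}\rangle$. By its Theorem 2, exact advantages would make an error in the state distribution harmless. This is not the case.

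**Proposition 1.** *For $0<\alpha<\delta/(4H)$, there is a two-agent, two-state problem with exact advantages and steps $\alpha^1=\alpha^2=\alpha$ in which OPSPO's joint error is $H\alpha\delta$. Its stated bound is at most $4H^2\alpha^2<H\alpha\delta$.*

Appendix A.2 gives the example and the repair shown in Table 1. The repaired bound is of first order in each correction error separately.

### 3.2 Improving the Joint Monotonic Bound by Probing

Define

$$W=\frac1{H\delta}+\frac\epsilon{H\xi},\qquad \Lambda_1=\log(1+W),\qquad \Lambda_0=\log\Big(1+\frac1{H\delta}\Big),$$

$$\Phi(x,\Lambda)=H\delta\xi\min\{1,H\Lambda x\}.$$

The surrogate constructed below makes $O(\log^3\frac{2\epsilon}{\delta\xi})$ corrector calls per agent. Each call is at some $\hat\pi^i$ or at a *probe*. A probe differs from some $\hat\pi^{i-1}$ only in agent $i$'s policy, by a distance of at most $(1-\gamma)/5$. The gain $\mathcal C^i$ depends only on the first $i$ updates.

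**Theorem 1 (Doubly Robust Single-Agent Monotonic Bound).** *For every agent $i$,*

$$|\mathcal J(\hat\pi^i)-\mathcal L^i|\le C\,\Phi(\alpha^i,\Lambda_1).$$

**Theorem 2 (Doubly Robust Joint Monotonic Bound).** *The same surrogate satisfies*

$$|\mathcal J(\bar\pi)-\mathcal G|\le\frac{\delta\xi}{1-\gamma}\min\Big\{5,\ \frac{C}{1-\gamma}\log\Big(1+\frac{1-\gamma}\delta\Big)\sum_{i=1}^n\alpha^i\Big\}.$$

Both theorems are proved in Appendix A.3. The joint bound contains no trust region penalty and no $\epsilon$. It tends to zero when any one of $\delta$, $\xi$ and $\beta^n$ does. It is always at most $5\delta/n$ times the term $nH\xi$ that appears in both the A2PO and OPSPO bounds.

**Slope Estimation.** Suppose $\mu$ and $p$ differ in one agent. The derivative of $\mathcal J$ at $\mu$ toward $p$ is

$$g(\mu,p)=H\langle d^\mu,(p-\mu)A^\mu\rangle.$$

We use the doubly robust functional of Tang et al. (2020),

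$$\mathcal D_\mu(d,V)=\langle\rho,V\rangle+H\langle d,\mu A_V\rangle.$$

Put $h=1/(8H)$. Our probes are the state-dependent mixtures

$$\sigma_\theta=\mu+h\theta(p-\mu),\qquad\theta\in[0,1]^{\mathcal S}.$$

Write $\tilde d,\tilde V$ for the corrections at $\mu$. Given probes $\sigma_1,\dots,\sigma_m$ and $\tau_1,\dots,\tau_m$, set

$$\tilde g(\mu,p)=H\langle\tilde d,(p-\mu)A_{\tilde V}\rangle+\frac1h\sum_{j=1}^m\Big[\mathcal D_\mu(\tilde d^{\sigma_j},\tilde V)+\mathcal D_\mu(\tilde d,\tilde V^{\tau_j})-2\mathcal D_\mu(\tilde d,\tilde V)\Big].\tag{1}$$

A single finite difference would leave a truncation error, and shrinking $h$ would amplify the corrector's error. We keep $h$ fixed and choose the probes so that their exact finite differences add up to the derivative, up to a geometrically small remainder.

**Probe Selection.** Let $\tilde x(\theta)\in\mathbb R^{\mathcal S}$ be computed from a call at $\sigma_\theta$. All operations below are pointwise, with $0/0=0$. Start from $u=\tilde x(0)$ and perform the following round $m$ times.

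1. Set $\phi_0=0$ and $y_0=u$.
2. For $t=1,\dots,m$, set $\phi_t=y_{t-1}/\tilde x(\phi_{t-1})$ and $z_t=\phi_t\tilde x(\phi_t)$. Obtain $y_t$ by clipping $z_t$ to the interval between $0$ and $u$.
3. Output $\phi_m$ and replace $u$ by $u-y_m$.

Running this procedure with $\tilde x(\theta)=\tilde d^{\sigma_\theta}$ gives the probes $\sigma_j$. The factor $d^\pi(s)$ cancels, so only density ratios are needed. Running it with $\tilde x(\theta)=(p-\mu)\tilde A^{\sigma_\theta}$ gives the probes $\tau_j$.

**Our Surrogate Objective.** From (1), Appendix A.3 builds two estimates with known error bounds:

- $E^i$ estimates $\mathcal J(\hat\pi^i)-\mathcal J(\hat\pi^{i-1})$ within $B^i\le C\Phi(\alpha^i,\Lambda_1)$.
- $F^i$ estimates $\mathcal J(\hat\pi^i)-\mathcal J(\pi)$ within $Z^i\le C\Phi(\beta^i,\Lambda_0)$, with $F^0=Z^0=0$.

We set

$$\mathcal C^i=E^i-B^i\,\operatorname{sign}\Big(\sum_{j<i}\mathcal C^j-F^{i-1}\Big).\tag{2}$$

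The second term keeps the agents' errors from accumulating.

### 3.3 The Final Algorithm

Each agent in turn proposes a policy, for example by a clipped update. It computes $E^i$ and $B^i$ and adopts the proposal if $E^i\ge B^i$. The return then never decreases, and every proposal with true gain at least $2B^i$ is adopted.

As in OPSPO, the theorems concern exact averages. For fixed updates, these can be replaced by means over a held-out sample. By Hoeffding's inequality, all $E^i$ and $F^i$ are then within twice their error bounds with high probability, once the sample is large enough. The required size depends on the parameters and on a bound for the integrands, but not on $|\mathcal S|$. After doubling $B^i$ and $Z^i$, both theorems hold on this event with doubled constants.

## 4 Optimality

An *estimator* is any randomized procedure that knows $\rho,\pi,\bar\pi$, observes $N$ independent transitions $(s,a,r,s')$ from $d^\pi\times\pi\times P$, and calls the corrector adaptively at any policies.

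**Theorem 3 (Optimality of the Monotonic Bounds).** *Let $\gamma\ge1/2$ and $0<\alpha^j\le1/3$ for all $j$, and let $N$ be arbitrary. For every estimator and each claim below, there are a problem, policies and a corrector with the given parameters for which the claim holds with probability at least $1/3$.*

*(a) The error in estimating $\mathcal J(\bar\pi)-\mathcal J(\pi)$ is at least $c\,\Phi(\beta^n,\Lambda_0)$.*

*(b) If $\beta^{i-1}\ge1/3$, the error in estimating $\mathcal J(\hat\pi^i)-\mathcal J(\hat\pi^{i-1})$ is at least $c\,\Phi(\alpha^i,\Lambda_1)$.*

*(c) Suppose in (b) that $\alpha^i\le\frac12\min\{\delta,\xi/\epsilon\}$ and that calls are allowed only at $\hat\pi^0,\dots,\hat\pi^n$. Then the error is at least $cH\alpha^i(\xi+\delta\epsilon)$.*

The proof is in Appendix A.4. Parts (a) and (b) match Theorems 2 and 1. Part (c) shows that, for small steps, double robustness requires probes.

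The proof makes a gain indistinguishable from a loss of the same size. The acceptance threshold of Sec. 3.3 is therefore also optimal up to a constant in the worst case. In the hard problems only the number of states grows with $N$. Rewards, values and importance ratios remain bounded independently of $N$.

## 5 Related Work

HAPPO (Kuba et al., 2022) combined sequential updates with trust regions. A2PO (Wang et al., 2023) added an advantage correction, and OPSPO added a state distribution correction. TeamTR (Xie et al., 2026) resamples after each update, and its certificate retains additive shift and estimation penalties. Liu & Xiong (2026) certify updates with higher-order and importance-sampling statistics computed from validation trajectories.

The product identity in Lemma 1(a) is due to Tang et al. (2020); see van der Laan & Kallus (2026) for a recent use. Applied to two policies separately, it gives an error bound that does not shrink with their distance. Kallus & Uehara (2020) and Xu et al. (2021) obtain doubly robust gradients from additional estimates of the derivatives of the density ratio and the value function. Equation (1) has the form of their estimator. Our step is to replace the derivative estimates by calls to an arbitrary corrector, with optimal error amplification. Huang & Jiang (2020) earlier derived policy gradients from finite differences of off-policy estimators. The outer loop of our probe selection adapts the successive approximation argument of the open mapping theorem.

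Our lower bounds follow the structure-agnostic approach of Balakrishnan et al. (2023) and Jin & Syrgkanis (2024). They use random-sign mixtures in the manner of Robins et al. (2009). The dependence on step sizes and horizon, and the two logarithms, come from the constructions given here.

## 6 Conclusion

We determined, up to absolute constants, the best worst-case single-agent and joint monotonic bounds obtainable from inexact corrections and transition data. One surrogate attains both.

Corrector accuracy is assumed rather than derived, and our constants are not optimized. The lower bounds do not cover estimators that multiply importance ratios along whole trajectories. We have not evaluated the method experimentally.

## A Proofs

### A.1 Useful Lemmas

**Lemma 1 (Standard Identities).** *Let $\mu,\nu$ be at distance $\beta$.*

*(a) $\mu A_V=(I-\gamma P_\mu)(V^\mu-V)$, and $\mathcal D_\mu(d,V)-\mathcal J(\mu)=H\langle d-d^\mu,\mu A_V\rangle$.*

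*(b) $V^\nu-V^\mu=R_\nu(\nu-\mu)A^\mu$. Hence $\mathcal J(\nu)-\mathcal J(\mu)=H\langle d^\nu,(\nu-\mu)A^\mu\rangle$ and $\|A^\nu\|\le(1+4H\beta)\|A^\mu\|$.*

*(c) $d^\nu-d^\mu=\gamma d^\mu(P_\nu-P_\mu)R_\nu$.*

*Proof.* The first identity in (a) is the Bellman equation. Pairing it with $Hd^\mu=\rho R_\mu$ gives the second.

For (b), apply (a) to $\nu$ with $V=V^\mu$, and use $\mu A^\mu=0$. Then $\|A^\nu-A^\mu\|\le2\|V^\nu-V^\mu\|\le4H\beta\|A^\mu\|$.

Part (c) follows from $R_\nu-R_\mu=\gamma R_\mu(P_\nu-P_\mu)R_\nu$. □

**Lemma 2 (Probe Selection).** *In either the $\ell^1$ norm or the supremum norm, suppose that for all $\theta,\theta'\in[0,1]^{\mathcal S}$,*

$$\|x(\theta')-x(\theta)\|\le\tfrac14\|(\theta'-\theta)x(\theta)\|.\tag{3}$$

*Suppose also that $\|\tilde x-x\|\le\eta$ at every queried point. Then all queries lie in $[0,1]^{\mathcal S}$, and the outputs $\theta_1,\dots,\theta_m$ satisfy*

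$$\Big\|x(0)-\sum_{j=1}^m\theta_jx(\theta_j)\Big\|\le2^{1-m}\|x(0)\|+11m\eta.$$

*Proof.* The case $m=0$ is trivial. Consider a round that starts with $u$ pointwise between $0$ and $\tilde x(0)$, so that $0\le\phi_1\le1$. For $t\ge1$, $y_t$ lies between $0$ and $z_t$, which gives $0\le\phi_{t+1}\le\phi_t$. The next residual $u-y_m$ lies between $0$ and $u$, so the starting condition is preserved.

Put $z_0=0$, $v_0=\|u\|$, and $v_t=\|z_t-y_{t-1}\|$ for $t\ge1$. Since $y_{t-1}$ belongs to the clipping interval, $y_t$ lies between $y_{t-1}$ and $z_t$. Thus

$$\|y_t-z_t\|\le v_t\quad(t\ge0),\qquad \|y_t-y_{t-1}\|\le v_t\quad(t\ge1).$$

By construction,

$$z_{t+1}-y_t=\phi_{t+1}\big(\tilde x(\phi_{t+1})-\tilde x(\phi_t)\big),\qquad (\phi_{t+1}-\phi_t)\tilde x(\phi_t)=y_t-z_t.$$

So (3) gives $v_{t+1}\le2\eta+(v_t+\eta)/4$, and by induction $v_t\le4^{-t}\|u\|+3\eta$. Consequently

$$\|u-y_m\|\le\|u\|/3+3m\eta,\qquad \|\phi_mx(\phi_m)-y_m\|\le4^{-m}\|u\|+4\eta.$$

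Let $X=\|\tilde x(0)\|\le\|x(0)\|+\eta$. After $m$ rounds the residual has norm at most $3^{-m}X+4.5m\eta$. This residual and the $m$ vectors $y_m$ sum to $\tilde x(0)$. The total error is therefore at most

$$\eta+(3^{-m}+m4^{-m})X+8.5m\eta.$$

The claim follows from $3^{-m}+m4^{-m}\le2^{1-m}$. □

**Lemma 3 (Slope Error).** *If $\|A^\mu\|\le2\epsilon$ and $m=\max\{0,\lceil\log_2W\rceil\}$, then*

$$|\tilde g(\mu,p)-g(\mu,p)|\le\Gamma:=230H^2\delta\xi\Lambda_1.$$

*Proof.* Write $D=\gamma(P_p-P_\mu)$, $d_\theta=d^{\sigma_\theta}$ and $a_\theta=(p-\mu)A^{\sigma_\theta}$. Lemma 1(c) and (b) give

$$d_{\theta'}-d_\theta=h\,[(\theta'-\theta)d_\theta]\,DR_{\sigma_{\theta'}},\qquad a_{\theta'}-a_\theta=h\,DR_{\sigma_{\theta'}}[(\theta'-\theta)a_\theta].\tag{4}$$

The absolute row sums of $hDR_\sigma$ are at most $2hH=1/4$. Lemma 2 therefore applies to $d_\theta$ with $\eta=\delta$, and to $a_\theta$ with $\eta=2\xi$.

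Put $d=d_0$ and $a=a_0=pA^\mu$, and write $\sigma_j=\sigma_{\theta_j}$ and $\tau_j=\sigma_{\theta'_j}$. Then

$$\Big\|d-\sum_j\theta_jd_{\theta_j}\Big\|\le2^{1-m}+11m\delta,\qquad\Big\|a-\sum_j\theta'_ja_{\theta'_j}\Big\|\le2^{2-m}\epsilon+22m\xi.\tag{5}$$

Let $e=d-\tilde d$, $b=\mu A_{\tilde V}$ and $f=a-(p-\mu)A_{\tilde V}$. Their norms are at most $\delta$, $\xi$ and $2\xi$. By Lemma 1(a), $f=D(V^\mu-\tilde V)=DR_\mu b$. Expanding,

$$g/H-\langle\tilde d,(p-\mu)A_{\tilde V}\rangle=\langle d,f\rangle+\langle e,a\rangle-\langle e,f\rangle.\tag{6}$$

The probes $\sigma_j$ account for $\langle d,f\rangle$. Indeed,

$$\tfrac1H\big[\mathcal D_\mu(\tilde d^{\sigma_j},\tilde V)-\mathcal D_\mu(\tilde d,\tilde V)\big]=\langle\tilde d^{\sigma_j}-\tilde d,b\rangle$$

is within $2\delta\xi$ of $\langle d_{\theta_j}-d,b\rangle$. By (4) with $\theta'=0$, the latter equals $h\langle\theta_jd_{\theta_j},f\rangle$.

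The probes $\tau_j$ account for $\langle e,a\rangle$. By Lemma 1(a),

$$\tfrac1H\big[\mathcal D_\mu(\tilde d,\tilde V^{\tau_j})-\mathcal D_\mu(\tilde d,\tilde V)\big]=\langle e,b-\mu A_{\tilde V^{\tau_j}}\rangle$$

is within $2\delta\xi$ of $-\langle e,\mu A^{\tau_j}\rangle$. Since $\tau_jA^{\tau_j}=0$, the latter equals $h\langle e,\theta'_ja_{\theta'_j}\rangle$.

Combining these facts with (1), (5) and (6),

$$|\tilde g-g|/H\le2\delta\xi+4m\delta\xi/h+2\xi(2^{1-m}+11m\delta)+\delta(2^{2-m}\epsilon+22m\xi).$$

Hence $|\tilde g-g|\le H^2\delta\xi\,(2/H+76m+2^{2-m}W)$. If $W\le1$, the bracket is at most $6W\le6\log_2(1+W)$, because $W\ge1/H$. Otherwise it is at most $6+76m\le158\log_2(1+W)$. □

**Lemma 4 (Short Steps).** *Suppose $\mu,\nu$ differ in one agent, at distance $0<\alpha\le1/(16H)$, and $\|A^\mu\|\le\epsilon$. Then $\mathcal J(\nu)-\mathcal J(\mu)$ can be estimated within $3\alpha\Gamma$ using $O(\log^3\frac{2\epsilon}{\delta\xi})$ calls. Each call is within distance $h$ of the segment $\mu_t=\mu+t(\nu-\mu)$, $0\le t\le1$.*

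*Proof.* Write $\nu-\mu=\alpha(p_+-p_-)$, where $p_\pm$ alter only the moving agent. To construct them, divide the positive and negative parts of that agent's change by $\alpha$, and complete both to distributions with the same multiple of its old policy. Then

$$\tfrac{d}{dt}\mathcal J(\mu_t)=\alpha\big[g(\mu_t,p_+)-g(\mu_t,p_-)\big].$$

Take the Gauss–Legendre rule on $[0,1]$ with $q=\lceil\log_{16}\frac{3\epsilon}{\delta\xi}\rceil$ nodes $t_l$. Its weights $w_l$ are positive and sum to one, and it is exact in degrees below $2q$. Our estimate is

$$\alpha\sum_lw_l\big[\tilde g(\mu_{t_l},p_+)-\tilde g(\mu_{t_l},p_-)\big].$$

It uses at most $2q(2m^2+1)$ calls, and $W\le2\epsilon/(\delta\xi)$ gives the stated count. Lemma 1(b) gives $\|A^{\mu_t}\|\le2\epsilon$, so the slope errors contribute at most $2\alpha\Gamma$.

For the quadrature error, let $K=\gamma(P_\nu-P_\mu)R_\mu$. Its absolute row sums are at most $1/8$. Lemma 1(c) gives $d^{\mu_t}=d^\mu+t\,d^{\mu_t}K$, so

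$$\mathcal J(\mu_t)-\mathcal J(\mu)=H\sum_{k\ge0}t^{k+1}\langle d^\mu K^k,(\nu-\mu)A^\mu\rangle.$$

The coefficient of $t^k$ in the derivative has modulus at most $2H\alpha\epsilon(k+1)8^{-k}\le2H\alpha\epsilon\,4^{-k}$. The rule errs by at most one on each monomial, so its total error is at most $3H\alpha\epsilon\,16^{-q}\le H\alpha\delta\xi$. This is at most $\alpha\Gamma$, because $H\Lambda_1\ge H\log(1+1/H)\ge\log2$. □

### A.2 Proof of Proposition 1

Take two absorbing states $s=\pm1$, uniform $\rho$, actions in $\{0,1\}$, and reward $s\,a^2$, where $a^2$ is agent 2's action. Both agents raise their probability of action 1 from $1/2$ to $1/2+\alpha$.

All three returns are zero. Moreover $A^{\hat\pi^0}=A^{\hat\pi^1}=s(a^2-1/2)$, so $\epsilon=1/2$. Use exact advantages, and give agent 2 the estimate $\tilde d(s)=(1+\delta s)/2$, whose error is $\delta$. OPSPO's gains are then $\mathcal C^1=0$ and $\mathcal C^2=H\alpha\delta$. Its stated bound is at most $4\gamma H^2\alpha^2$. □

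The faulty step is OPSPO's Lemma 5, whose right side vanishes for equal policies even when the two advantage functions differ. The term it is used to control is $H|\langle\tilde d^{\hat\pi^{i-1}}-d^{\hat\pi^{i-1}},\hat\pi^i\tilde A^{\hat\pi^{i-1}}\rangle|$. Bounding this by $H\delta(2\alpha^i\epsilon+\xi)$ gives the repaired row of Table 1.

### A.3 Proofs of the Monotonic Bounds

Write $\mu=\hat\pi^{i-1}$ and $\nu=\hat\pi^i$.

**Step 1: the estimate $E^i$.** Among the following estimates of $\mathcal J(\nu)-\mathcal J(\mu)$, choose the one with the smallest error bound, and call that bound $B^i$.

1. The difference $\mathcal D_\nu(\tilde d^\nu,\tilde V^\nu)-\mathcal D_\mu(\tilde d^\mu,\tilde V^\mu)$ has error at most $2H\delta\xi$, by Lemma 1(a).
2. The estimate $H\langle\tilde d^\nu,(\nu-\mu)A_{\tilde V^\mu}\rangle$ has error at most $2H\alpha^i(\delta\epsilon+2\xi)\le4H^2\alpha^i\delta\xi W$, by Lemma 1(b).
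3. If $0<\alpha^i\le1/(16H)$, the estimate of Lemma 4 has error at most $3\alpha^i\Gamma$.

If $W\le1$, then $W\le\Lambda_1/\log2$, and the first two estimates give $B^i\le C\Phi(\alpha^i,\Lambda_1)$. If $W>1$ and $\alpha^i>1/(16H)$, then $H\Lambda_1\alpha^i\ge(\log2)/16$, and the first suffices. If $\alpha^i=0$, the second is exact. In the remaining case, the first and third suffice.

**Step 2: the estimate $F^i$.** Put $\tilde V=\tilde V^\nu$. There are again three candidates.

First, $\mathcal D_\nu(\tilde d^\nu,\tilde V)-\mathcal J(\pi)$ has error at most $H\delta\xi$.

Second, Lemma 1(b) gives $\mathcal J(\nu)-\mathcal J(\pi)=H\langle d^\pi,(\nu-\pi)A^\nu\rangle$. Replacing $A^\nu$ by $A_{\tilde V}$ causes an error of at most $2H\beta^i\xi$.

Third, suppose $\beta^i\le1/(16H)$. Consider the auxiliary problem with the same transitions, state reward $b=\nu A_{\tilde V}$, and return $\mathcal J_b(\sigma)=H\langle d^\sigma,b\rangle$. By Lemma 1(a),

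$$\mathcal J(\nu)=\mathcal D_\nu(d^\pi,\tilde V)+\sum_{j\le i}\big[\mathcal J_b(\hat\pi^j)-\mathcal J_b(\hat\pi^{j-1})\big].\tag{7}$$

In the auxiliary problem, $\nu$ has value $V^\nu-\tilde V$. Its advantage is therefore $b+A^\nu-A_{\tilde V}$, of norm at most $2\xi$.

Every policy used by Lemma 4 for a step $j\le i$ is within $\beta^i+h\le3/(16H)$ of $\nu$. By Lemma 1(b), its auxiliary advantage has norm at most $4\xi$. Thus the original density ratios, together with the zero value and the zero advantage, form a $(\delta,5\xi)$-corrector for the auxiliary problem at these policies.

Apply Lemma 4 to each nonzero step in (7), with both $\epsilon$ and $\xi$ replaced by $5\xi$. The logarithm becomes $\log(1+\frac1{H\delta}+\frac1H)\le2\Lambda_0$. After subtracting $\mathcal J(\pi)$, we obtain an estimate with error at most $CH^2\delta\xi\Lambda_0\beta^i$.

The auxiliary estimates involve only the one-step averages $\langle\tilde d^\sigma,b\rangle$. The probes for step $j$ do not depend on $b$, so they are computed once and reused for every $i\ge j$. This gives the call count in Sec. 3.2.

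Let $F^i$ be the candidate with the smallest bound. If $H\delta\ge1$, then $\Lambda_0\ge(\log2)/(H\delta)$, so the second bound is at most $CH^2\delta\xi\Lambda_0\beta^i$. If $H\delta<1$ and $\beta^i>1/(16H)$, the same is true of the first bound. Otherwise it is true of the third. Hence, for an absolute constant $C_1$, the error of $F^i$ is at most

$$Z^i=H\delta\xi\min\{1,C_1H\Lambda_0\beta^i\}.$$

This bound is nondecreasing in $i$.

**Step 3: combining the estimates.** If $B^i>2Z^i$, replace $E^i$ by $F^i-F^{i-1}$ and $B^i$ by $2Z^i$. Now $B^i\le2Z^i$. The gain $\mathcal C^i$ in (2) has error at most $2B^i$, which proves Theorem 1.

Let $e_i=\sum_{j\le i}\mathcal C^j-\mathcal J(\hat\pi^i)+\mathcal J(\pi)$. We show by induction from $e_0=0$ that $|e_i|\le5Z^i$.

- If $|e_{i-1}|\le Z^{i-1}$, then $|e_i|\le Z^{i-1}+2B^i\le5Z^i$.
- Otherwise, the sign in (2) is the sign of $e_{i-1}$. Then $e_i-e_{i-1}$ is zero or has the opposite sign, and its modulus is at most $2B^i$. Hence $|e_i|\le\max\{|e_{i-1}|,2B^i\}\le5Z^i$.

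Taking $i=n$ proves Theorem 2. □

### A.4 Proof of Optimality

**Components.** Each agent has actions $\{-1,0,1\}$. In every state, $\pi^j$ plays each of $\pm1$ with probability $\alpha^j$, while $\bar\pi^j$ plays $+1$ with probability $2\alpha^j$. The remaining probability goes to $0$.

Fix an integer $T\ge1$ and put $\ell=H(1-\gamma^T)\ge1$. Our problems repeat a cycle made of the following components, and start at the beginning of a cycle.

*Detector.* This stage lasts exactly $T$ steps. Its state stores a clock and the first nonzero action played by a designated set of agents, with ties broken by index. Its output $z$ is that action, or $0$ if there is none. Before the designated agents update, $\mathbb Ez=0$. After they all update,

$$\mathbb Ez=\zeta:=1-\prod_j(1-2\alpha^j)^T\ge\tfrac12\min\Big\{1,T\sum_j\alpha^j\Big\},\tag{8}$$

where $j$ ranges over the designated agents.

*Waiting stage.* The process stays in one state and leaves with probability $1/\ell$ at each step. The expected discount across the stage is $\varphi=\gamma/(1-\gamma^T+\gamma)\ge1/3$. Its expected discounted length is $H(1-\varphi)\in[\ell/2,\ell]$.

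*Labels.* There are $2M$ label states. A hidden function $\chi$ assigns $+1$ to half of them and $-1$ to the rest. Drawing a label *with tilt $t$* means drawing $x$ with probability $(1+t\chi(x))/(2M)$.

Each problem is indexed by $\chi$ and a hidden sign $\lambda\in\{\pm1\}$. Stage durations do not depend on actions, so advantages depend only on rewards within the current cycle.

For $u\ge1$, let $T(u)$ be the largest $T$ with $\gamma^{-T}\ell=H(\gamma^{-T}-1)\le2u$. Since $\gamma\ge1/2$, we have $T(u)\ge1$ and $\log(1/\gamma)\le2/H$. Therefore

$$T(u)=\Big\lfloor\frac{\log(1+2u/H)}{\log(1/\gamma)}\Big\rfloor\ge\frac H4\log\Big(1+\frac uH\Big).\tag{9}$$

**Family I.** Fix $0<\kappa\le1/\ell$. A cycle runs a detector, draws a label $x$ with tilt $\lambda\kappa z$, and waits at $x$. Each waiting step pays $\xi\chi(x)/2$. All other rewards are zero.

The return is zero before the designated agents update. Afterwards it is $\lambda\Delta$, where

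$$\Delta=\frac{\kappa\zeta\gamma^T(\xi/2)H(1-\varphi)}{1-\gamma^T\varphi}\ge\frac{H\xi\kappa\gamma^T\zeta}8.\tag{10}$$

Here we used $1-\gamma^T\varphi\le2\ell/H$.

At $\sigma$, the corrector returns the occupancy of the problem with zero tilt, together with $\tilde V=\tilde A=0$. The labels have total occupancy at most $\gamma^T$, so the occupancy error is at most $\kappa\gamma^T|\mathbb E_\sigma z|$.

At labels, $A^\sigma=0$ and $|A_{\tilde V}|=\xi/2$. At detector states, $A_{\tilde V}=0$ and $|A^\sigma|\le\kappa\ell\xi\le\xi$. Thus $\|A^\sigma\|\le\epsilon$, and the answer is valid whenever

$$\kappa\gamma^T|\mathbb E_\sigma z|\le\delta.\tag{11}$$

**Family II.** Suppose $\beta^{i-1}\ge1/3$, and fix $0<r_0\le\epsilon/2$. A cycle has three stages.

1. Wait at the initial state. On leaving, draw a label $x$ with tilt $\lambda\delta z'$. Here $z'$ is the first nonzero action among agents $1,\dots,i-1$ at that step, or $0$ if there is none.
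2. Wait at $x$.
3. Run a detector for agent $i$ whose states also store $y=\chi(x)$. Its last step pays $r_0yz$.

All other rewards are zero. Under $\pi$ we have $\mathbb Ez'=0$. Once the preceding agents have updated, $\mathbb Ez'\ge1-e^{-2/3}>1/3$. Hence $\mathcal J(\hat\pi^{i-1})=0$ and $\mathcal J(\hat\pi^i)=\lambda\Delta$, where

$$\Delta=\frac{\varphi^2\gamma^{T-1}r_0\delta\zeta\,\mathbb Ez'}{1-\varphi^2\gamma^T}\ge\frac{H\gamma^{T-1}r_0\delta\zeta}{81\ell}.\tag{12}$$

Here we used $1-\varphi^2\gamma^T\le3\ell/H$.

The corrector returns the exact occupancy, value and advantage of a reference problem in which $x$ and $y$ are independent and uniform. At every state, the true occupancy is the reference occupancy times a factor in $[1-\delta,1+\delta]$. The occupancy error is thus at most $\delta$.

Put $U=\gamma^{T-1}r_0\max_y|\mathbb E_\sigma[z\mid y]|$. In both problems, the values of the detector's two entry states differ by at most $2U$. Also, $\tilde V$ is constant on labels. It follows that:

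- at detector states, $A^\sigma=\tilde A=A_{\tilde V}$, with modulus at most $2r_0$;
- at labels, $A^\sigma=\tilde A=0$ and $|A_{\tilde V}|\le U/\ell$;
- at the initial state, $\tilde A=A_{\tilde V}=0$ and $|A^\sigma|\le2U/\ell$.

Thus $\|A^\sigma\|\le2r_0\le\epsilon$, and the answer is valid whenever

$$2U/\ell\le\xi.\tag{13}$$

**Indistinguishability.** In each family, the tilt has mean zero under $\pi$, so $d^\pi$ is independent of $(\lambda,\chi)$. The answers described above, including the density ratios, are therefore also independent of $(\lambda,\chi)$.

Each observed transition contains at most one distinct label. Erase the identity of that label. The law of what remains does not depend on $\lambda$, because $\lambda$ enters only through the choice of a newly drawn label, and that transition has reward zero.

Now draw $\chi$ uniformly among balanced functions. Generate the sample by first drawing transitions with signs in place of labels, and then choosing a uniform label of the required sign for each transition. Except with probability at most $N^2/M$, the labels of different transitions are distinct. On that event they form, by symmetry, a uniform tuple of distinct labels, whatever the signs were.

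So the sample laws for $\lambda=1$ and $\lambda=-1$, averaged over $\chi$, are within total variation $2N^2/M$. Take $M\ge6N^2$. Every test of $\lambda$ then fails with average probability at least $1/3$. An estimate of $\lambda\Delta$ with error below $\Delta$ identifies $\lambda$. Hence, for some $(\lambda,\chi)$, the error is at least $\Delta$ with probability at least $1/3$.

**Part (a).** Use Family I with all agents designated, $T=T(1/\delta)$ and $\kappa=\delta\gamma^{-T}/2$. Then $\kappa\ell\le1$, and (11) holds for every policy. By (8)–(10),

$$\Delta\ge H\delta\xi\zeta/16\ge c\,\Phi(\beta^n,\Lambda_0).$$

**Part (b).** Designating only agent $i$ in the construction for (a) gives $\Delta\ge c\,\Phi(\alpha^i,\Lambda_0)$.

Alternatively, use Family II with $T=T(\epsilon/\xi)$ and $r_0=\xi\ell\gamma^{-T}/4\le\epsilon/2$. Then $2U/\ell\le\xi/(2\gamma)\le\xi$ for every policy. By (8), (9) and (12),

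$$\Delta\ge H\delta\xi\zeta/324\ge c\,\Phi\Big(\alpha^i,\log\big(1+\tfrac\epsilon{H\xi}\big)\Big).$$

Since $\Lambda_1\le\Lambda_0+\log(1+\frac\epsilon{H\xi})$, one of the two families gives the claim.

**Part (c).** Designate only agent $i$ and take $T=\ell=1$, so that $\zeta=2\alpha^i$. Under each of $\hat\pi^0,\dots,\hat\pi^n$, the detector's output has mean $0$ or $2\alpha^i$. At other policies, which are never queried, the corrector may answer exactly.

Family I with $\kappa=1$ satisfies (11) at the queried policies, and (10) gives $\Delta\ge H\alpha^i\xi/8$. Family II with $r_0=\epsilon/2$ satisfies (13) at those policies, and (12) gives $\Delta\ge H\alpha^i\delta\epsilon/81$. The larger of the two is at least $cH\alpha^i(\xi+\delta\epsilon)$. □
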